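# Randomized smoothing is universal for inference from corrupted inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inference model of Feige, Mansour and Schapire (2015), a learner sees an adversarially corrupted input, queries the target function, and predicts the label of the original input. Their learner examines every possible corruption, and natural adversaries have exponentially many. We study what can be achieved with fewer queries.

Our main theorem holds for arbitrary additive corruptions of a uniform input in a finite abelian group. Every adaptive $q$-query learner that beats random guessing, whenever a robust classifier exists, can be replaced by randomized smoothing, which makes a single query at a random offset. The replacement loses a factor $O(\log q)$ in the corruption budget and in the approximation of the optimal error, plus a small additive constant.

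The same method gives nearly tight bounds for the standard adversaries. If $r$ out of $n$ uniform bits may be flipped, near optimal inference has query complexity $\exp(\min\{r,n/r^2\})$, up to a factor $O(\log n)$ in the exponent. For small $\ell_p$ corruptions of a Gaussian input, every learner with polynomially many queries loses a factor $n^{|1/2-1/p|}$ in the radius, up to logarithms, and Gaussian smoothing attains this. For a general norm, a polylogarithmic loss is possible if and only if the norm is within a polylogarithmic factor of a Euclidean one.

## 1. Introduction

Suppose that a bank has a reliable procedure for deciding on loan applications, provided that the forms are filled in honestly. An applicant may, however, misreport a few entries, or shade all of them slightly. Before deciding, the bank is free to run its procedure on other forms of its own choosing. It could add random noise to the submitted form and see what the procedure says. It could also do something much more elaborate: search for a nearby decision boundary, work out which entries look suspicious, and try to repair them. We ask whether the elaborate strategies can do substantially better than the simple one.

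Feige, Mansour and Schapire (2015) formalized this situation as a game. The input distribution and the allowed corruptions are known, and the learner has query access to the target function. They showed that an optimal learner corresponds to a minimum vertex cover in a bipartite graph, and that a near optimal one can be computed locally. Their aim was a cost polynomial in the dimension, and they achieved it when each input has a constant number $m$ of corruptions. But an adversary that changes $r$ out of $n$ bits has $m=\binom{n}{\le r}$, and one that perturbs every attribute slightly has exponentially many options. For such adversaries the standard provable defense is *randomized smoothing*, the simple strategy above. Its guarantees are known to be weak for several important adversaries, but those results say nothing about other learners.

We show that the limitations of smoothing are shared by all learners. Let the input be uniform in a finite abelian group, and let the adversary add to it an element of an arbitrary set $B$. Suppose that some $q$-query learner beats random guessing against $O(\log q)$ successive corruptions, on every target whose optimal error is small. Then there is a single noise distribution such that, for every target, smoothing withstands one corruption with error at most $0.01$ plus $O(\log q)$ times that optimal error (Theorem 5). The original learner may be adaptive and computationally unbounded.

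We then apply the method to two families of adversaries. The first flips $r$ bits of a uniform input in $\{0,1\}^n$. The logarithm of the query complexity of near optimal inference turns out to be $\min\{r,n/r^2\}$, up to a factor $O(\log n)$ (Corollary 10). The problem is thus hardest at $r\approx n^{1/3}$, and it becomes easier as the adversary gets stronger. For $r=n^{o(1)}$ the learner needs $m^{1-o(1)}$ queries, essentially as many as there are corruptions. The lower bound survives a large relaxation. Even if some classifier has error $1\%$ against $n^{0.49}$ flips, polynomially many queries cannot guarantee error $49\%$ against any unbounded number of flips.

The second family perturbs a real vector within a ball of some norm. Given that a classifier robust at radius $R$ exists, we ask for the radius $r$ that a learner with polynomially many queries can defend. For Gaussian inputs and small $r$, the best ratio $R/r$ lies between $\sqrt d$ and $d$ up to logarithms, where $d$ is the distance of the norm from a Euclidean one. For all $\ell_p$ norms, and more generally all symmetric norms, it is $d$ (Corollary 14). In particular, the factor $\sqrt n$ that Gaussian smoothing loses against $\ell_\infty$ and $\ell_1$ corruptions is, up to logarithms, lost by every such learner.

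The lower bounds come from one construction. The target is the parity of many small random sets, each of which is close to a robust set. The adversary moves the input to a place from which one of the sets containing it cannot be found. The learner then sees a perfectly typical target with the opposite label. Its queries are independent of the missing set, so adaptivity does not help. All our bounds count queries. We do not claim that the hard targets have small circuits, or that the noise distribution of Theorem 5 can be found efficiently.

### Related work

The closest work is that of Feige et al. (2015), extended to several labels in Feige et al. (2018). Local algorithms for matching now have cost polynomial in the degree for fixed accuracy (Yoshida et al., 2012; Levi et al., 2017). For bipartite graphs of large degree the optimal order of the exponent is known (Behnezhad et al., 2023; Cohen and Roghani, 2026). The lower bounds in this line hide the graph from the algorithm. Here the corruptions and the distribution are fixed and known, and only the labels are hidden.

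Randomized smoothing was developed as a certified defense by Lecuyer et al. (2019) and Cohen et al. (2019), and combined with denoising by Salman et al. (2020). Głuch and Urbanke (2020) study black-box constructions of robust classifiers for $\ell_2$. Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) show that smoothing needs very large noise to certify $\ell_p$ robustness for $p>2$, and the last of these already connects the question to the cotype of the norm. These results concern certificates obtained from smoothing. Ours concern the actual error of arbitrary learners, and also cover $p<2$. Croce et al. (2022) found empirically that adaptive test-time defenses give little improvement.

Bubeck et al. (2019) and Degwekar et al. (2019) prove hardness of robust learning for specially designed input distributions. Gourdeau et al. (2021) give sample lower bounds under the uniform distribution, for a loss that compares the prediction with the label of the corrupted input. Lange et al. (2025) give exponential lower bounds for local Lipschitz filters. A filter must be correct at every point, whereas our adversary has to succeed on typical inputs.

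Our construction has two relatives. The rare sets into which the adversary moves resemble the backdoors of Goldwasser et al. (2022), and random functions with many hidden terms were used against adaptive testers by Belovs and Blais (2016).

## 2. Model

Uncorrupted and corrupted inputs both lie in $G$, which is a finite abelian group or $\mathbb R^n$. In the latter case all sets, functions and algorithms are Borel, and measures are completed. There is a known distribution $D$ on $G$ and an unknown target $f:G\to\{0,1\}$. The adversary is given by a known set $B\subseteq G$ with $0\in B$, and may replace $x$ by any element of $\rho(x)=x+B$. Making $k$ successive corruptions corresponds to the set $kB=B+\dots+B$.

The loss of a hypothesis $h:G\to[0,1]$, and the optimal error, are
$$\mathcal L_B(h,f)=E_{x\sim D}\Big[\sup_{b\in B}|h(x+b)-f(x)|\Big],\qquad \mathrm{opt}_B(f)=\inf_{g:G\to\{0,1\}}\mathcal L_B(g,f).$$

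For finite $G$ we use the following characterization (Feige et al., 2015, Corollary 7). The *interference graph* joins two inputs if they have different labels and a common corruption. The minimum weight of a vertex cover in this graph equals $\mathrm{opt}_B(f)$, and hypotheses with values in $[0,1]$ do no better.

A *$q$-query learner* is a randomized algorithm that receives $z\in G$, makes at most $q$ adaptive queries to $f$, and outputs a bit. We write $h_f(z)$ for the probability that it outputs $1$. Thus the adversary does not see the learner's coins, which only strengthens our lower bounds. The learner is *$\epsilon$-optimal* if $\mathcal L_B(h_f,f)\le \mathrm{opt}_B(f)+\epsilon$ for every $f$.

Our lower bounds apply to a much weaker requirement. Fix $\gamma,\eta\in(0,1/2)$ and a set $C\supseteq B$. A learner is *weak for $(B,C)$* if
$$\mathrm{opt}_C(f)\le\eta\quad\Longrightarrow\quad \mathcal L_B(h_f,f)\le \tfrac12-\gamma .$$
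It only has to beat random guessing, and only when some classifier does well against a possibly stronger adversary. An $\epsilon$-optimal learner is weak for every $C\supseteq B$ if $\epsilon+\gamma+\eta\le1/2$. The two constant targets show that a weak learner has $q\ge1$.

*Smoothing* with a distribution $\nu$ on $G$ is the one-query learner that draws $v\sim\nu$ and outputs $f(z+v)$. Its hypothesis is $f_\nu(z)=E_{v\sim\nu}[f(z+v)]$. Rounding $f_\nu$ gives the usual majority vote, and at most doubles the loss.

Finally, $D$ is *flat for $B$* if translating it by any $b\in B$ changes it by at most $\gamma/2$ in total variation. The uniform distribution on a finite group is always flat. The standard Gaussian is flat if $B$ lies in the Euclidean ball of radius $\gamma$.

## 3. Reducing an arbitrary learner to smoothing

We define a kind of random set whose existence rules out weak learners (Section 3.1), and show that a modest example can be amplified into a strong one (Section 3.2). A minimax argument then gives a modest example whenever smoothing fails (Section 3.3).

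### 3.1. Hiding schemes

Consider a triple $(S,g,w)$, where $S\subseteq G$ is a set, $g:G\to\{0,1\}$ is a classifier for it, and $w:G\to B$ is an attack. A point $x$ is *bad* for the triple if $g(x+u)\ne 1_S(x)$ for some $u\in C$. A random triple is *stationary* if $(S-t,\,g(\cdot+t),\,w(\cdot+t))$ has the same distribution for every $t\in G$.

**Definition 1** *An $(\alpha,\delta)$-hiding scheme for $(B,C)$ is a stationary random triple with $p=\Pr[0\in S]>0$ such that*
$$\Pr[0\text{ is bad}]\le\alpha p,\qquad\text{and}\qquad \Pr[0\in S,\ w(0)+v\in S]\le\delta p\quad\text{for every } v\in G.$$

The first condition says that $S$ can be classified robustly, with an error that is small relative to its size. The second says that after the attack no fixed offset is likely to lead back into $S$.

**Lemma 2** *Suppose that $D$ is flat for $B$, and that there is an $(\alpha,\delta)$-hiding scheme for $(B,C)$ with $\alpha\le\eta\gamma^3/4$. Then every $q$-query weak learner for $(B,C)$ satisfies $q\delta\ge\gamma/2$.*

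**Proof** Let $\lambda=1/\gamma^2$. Draw a Poisson number, with mean $\lambda/p$, of independent copies $(S_j,g_j,w_j)$ of the scheme, and let $f=\bigoplus_j1_{S_j}$. The classifier $\bigoplus_jg_j$ equals $f(x)$ on all of $x+C$ unless $x$ is bad for some copy. Hence $E[\mathrm{opt}_C(f)]\le\lambda\alpha$, and Markov's inequality gives $\Pr[\mathrm{opt}_C(f)>\eta]\le\gamma/4$. A weak learner therefore has
$$E[\mathcal L_B(h_f,f)]\le \tfrac12-\tfrac34\gamma. \tag{1}$$

For a lower bound, draw $x\sim D$, and one more independent triple $(S,g,w)$ conditioned on $0\in S$. Put
$$b=w(0),\qquad z=x+b,\qquad f'=f\oplus1_{x+S}.$$
Write $\ell(f,x)=\sup_{b'\in B}|h_f(x+b')-f(x)|$. Since $f'(x)\ne f(x)$ and $z\in x+B$,
$$\ell(f,x)+\ell(f',x)\ge1-|h_f(z)-h_{f'}(z)|. \tag{2}$$

We first compare the two terms on the left. Fix $x$. The number $N$ of sets $S_j$ containing $x$ is Poisson with mean $\lambda$. By stationarity these sets are independent copies of $x+S$, and they are independent of the sets that miss $x$. So $f'$ is generated exactly as $f$ is, with $N+1$ in place of $N$. The total variation distance between $N$ and $N+1$ is $\frac12E|N/\lambda-1|\le\gamma/2$. It follows that $E[\ell(f',x)]\le E[\ell(f,x)]+\gamma/2$.

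We next bound the right side. With the same coins, the runs on $(f,z)$ and $(f',z)$ agree unless the first one queries a point of $x+S=z-b+S$. Given $f$, the coins and $(S,b)$, the distribution of $z$ is $D$ translated by $b$. By flatness, we change the probability of such a query by at most $\gamma/2$ if we instead draw $z\sim D$ independently of everything else. After this change the queries are $z+v_1,\dots,z+v_q$, with offsets independent of $(S,b)$. Query $i$ lies in $z-b+S$ exactly when $b+v_i\in S$, which has probability at most $\delta$. Hence $E|h_f(z)-h_{f'}(z)|\le q\delta+\gamma/2$.

Taking expectations in (2) gives $2E[\mathcal L_B(h_f,f)]\ge1-q\delta-\gamma$. Together with (1) this yields $q\delta\ge\gamma/2$. ■

### 3.2. Amplification

We intersect $k$ independent sets and let the adversary attack them one after another. A later move might seem to undo an earlier one. However, it is independent of the earlier set, so that set treats it as just another offset.

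**Lemma 3** *Suppose that $kB\subseteq C$ and $k\alpha\le1/8$. If there is an $(\alpha,\delta)$-hiding scheme for $(B,C)$, then there is a $(6k\alpha,2\delta^k)$-hiding scheme for $(kB,C)$.*

**Proof** Take independent copies $(S_i,g_i,w_i)$ for $1\le i\le k$. Define $z_0(x)=x$ and $z_i(x)=z_{i-1}(x)+w_i(z_{i-1}(x))$. The new triple is
$$S^*=\{x:\ x\in S_i\text{ and }z_{i-1}(x)\in S_i\text{ for all }i\},\qquad g^*=\prod_ig_i,\qquad w^*(x)=z_k(x)-x.$$
It is stationary, because the construction commutes with translations. Write $p^*=\Pr[0\in S^*]$ and $z_i=z_i(0)$, and note that $z_i\in kB\subseteq C$.

Let $F_i$ be the event that $0\in S_i$ and neither $0$ nor $z_{i-1}$ is bad for copy $i$. Given the earlier copies, $z_{i-1}$ is fixed, so $F_i$ has conditional probability at least $(1-2\alpha)p$. On $F_i$ the function $g_i$ equals $1$ throughout $C$. In particular $g_i(z_{i-1})=1$, and hence $z_{i-1}\in S_i$. So on $F=\bigcap_iF_i$ the point $0$ is in $S^*$ and is not bad for the new triple. This gives
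$$p^*\ge\Pr[F]\ge(1-2\alpha)^kp^k\ge\tfrac34p^k .$$

Let $F'$ be the event that, for every $i$, the point $0$ is in $S_i$ or is bad for copy $i$. Then $F\subseteq F'$ and $\Pr[F']\le(1+\alpha)^kp^k$. If $0$ is bad for the new triple, then either $0\in S^*$ or $g^*$ equals $1$ somewhere on $C$. In both cases $F'$ holds. Therefore
$$\Pr[0\text{ is bad}]\le\big((1+\alpha)^k-(1-2\alpha)^k\big)p^k\le4k\alpha p^k\le6k\alpha p^*.$$

For the second condition, let $S_i'=S_i-z_{i-1}$ and $b_i=w_i(z_{i-1})$. By stationarity, the pairs $(S'_i,b_i)$ are independent copies of $(S,w(0))$. If $0\in S^*$ and $z_k+v\in S^*$, then for every $i$,
$$0\in S_i'\quad\text{and}\quad b_i+(b_{i+1}+\dots+b_k+v)\in S_i'. \tag{3}$$
Reveal the pairs in the order $k,k-1,\dots,1$. When pair $i$ is revealed, the expression in parentheses is already fixed, so (3) has conditional probability at most $\delta p$. All $k$ events thus hold with probability at most $(\delta p)^k\le2\delta^kp^*$. ■

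**Corollary 4** *Suppose that $kB\subseteq C$, that $D$ is flat for $kB$, and that there is a $q$-query weak learner for $(kB,C)$. Let*
$$\alpha=\frac{\eta\gamma^3}{32k},\qquad \theta=\frac{\ln(5q/\gamma)}{k}.$$
*Then there is no $(\alpha,1-\theta)$-hiding scheme for $(B,C)$.*

**Proof** Lemma 3 would turn it into a scheme for $(kB,C)$ with parameters $6k\alpha\le\eta\gamma^3/4$ and $\delta\le2e^{-\theta k}=2\gamma/(5q)$. This contradicts Lemma 2. ■

### 3.3. The smoothing game

We can now prove the main theorem.

**Theorem 5** *Let $D$ be uniform on a finite abelian group $G$, and let $0\in B$ and $kB\subseteq C$. If there is a $q$-query weak learner for $(kB,C)$, then there is a distribution $\nu$ on $G$ such that, for every target $f$,*
$$\mathcal L_B(f_\nu,f)\ \le\ \frac{\ln(5q/\gamma)}{k}+\frac{64k}{\eta\gamma^3}\,\mathrm{opt}_C(f).$$

**Proof** Take $\alpha$ and $\theta$ from Corollary 4. Consider the finite zero-sum game in which the minimizer chooses $v\in G$, the maximizer chooses a triple $(S,g,w)$, and the payoff is
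$$\Pr_{x\sim D}[x\in S,\ x+w(x)+v\notin S]\;-\;\theta D(S)\;-\;\frac1\alpha\Pr_{x\sim D}[x\text{ is bad}].$$

Suppose that the value is positive. Translating a triple does not change its payoffs, so the maximizer has a stationary optimal mixed strategy. With $p=\Pr[0\in S]$, this strategy satisfies, for every $v$,
$$p-\Pr[0\in S,\ w(0)+v\in S]\;>\;\theta p+\frac1\alpha\Pr[0\text{ is bad}].$$
It is therefore an $(\alpha,1-\theta)$-hiding scheme, which Corollary 4 excludes.

By the minimax theorem, some distribution $\nu$ has expected payoff at most $0$ against every triple. Given $f$, let $g$ attain $\mathrm{opt}_C(f)$, and let $w(x)$ maximize $|f_\nu(x+b)-f(x)|$ over $b\in B$. The expected payoffs of $(f^{-1}(1),g,w)$ and $(f^{-1}(0),1-g,w)$ add up to
$$\mathcal L_B(f_\nu,f)-\theta-\frac2\alpha\,\mathrm{opt}_C(f).$$
This sum is at most $0$, as claimed. ■

For fixed $\gamma$ and $\eta$, the choice $k=\lceil100\ln(5q/\gamma)\rceil$ gives the statement in the introduction.

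## 4. Inference with corrupted bits

Here $G=\{0,1\}^n$ with addition modulo $2$ and $n\ge2$, the distribution $D$ is uniform, and $B_r$ is the Hamming ball of radius $r\ge1$. We write $|v|$ for the Hamming weight, $m=|B_r|$, and $\mathcal L_r,\mathrm{opt}_r$ for $\mathcal L_{B_r},\mathrm{opt}_{B_r}$. We give a general recipe for hiding schemes (Section 4.1), use it for the lower bound (Section 4.2), and then match that bound (Section 4.3).

### 4.1. Preliminaries

We start from a robust set $A$ and remove a rare set $T$, the *trap*, which the adversary can enter. Small offsets should stay in the trap, and large offsets should leave $A$. The recipe works in any $G$, and we use it again in Section 5.

**Lemma 6** *Let $\alpha\le1$. Let $A$ be a stationary random set with $p_A=\Pr[0\in A]>0$, and let $(T,w)$ be an independent stationary pair with $T\subseteq G$ and $w:G\to B$. Suppose that:*

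1. *$1_A$ is non-constant on $C$ with probability at most $\alpha p_A/4$;*
2. *$\Pr[0\in T]\le\alpha/4$;*
3. *for every $v$, either $\Pr[w(0)+v\notin T]\le\delta$ or $\Pr[w(0)+v\in A\mid0\in A]\le\delta$.*

*Then $(A\setminus T,1_A,w)$ is an $(\alpha,\delta/(1-\alpha/4))$-hiding scheme for $(B,C)$.*

**Proof** By independence, $p\ge(1-\alpha/4)p_A$. The point $0$ is bad only if $1_A$ is non-constant on $C$ or $0\in A\cap T$. This has probability at most $\alpha p_A/2\le\alpha p$. If $0$ and $w(0)+v$ both lie in $A\setminus T$, then both of the events $\{0\in A,\ w(0)+v\notin T\}$ and $\{0\in A,\ w(0)+v\in A\}$ occur. One of them has probability at most $\delta p_A$. ■

### 4.2. Lower bound

**Theorem 7** *Fix $\gamma$, $\eta$ and $\theta\in(0,1/2]$. There is $c>0$ such that, for all $1\le r\le R$, every $q$-query weak learner for $(B_r,B_R)$ satisfies*
$$q\ge c\exp\Big(c\min\Big\{r,\frac n{R^2}\Big\}\Big)\qquad\text{and}\qquad q\ge c\Big(\frac{c\,n}{rR^2\ln n}\Big)^{(1-\theta)r}.$$

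**Proof** Let $\alpha=\eta\gamma^3/4$ and $\beta=\alpha/(12R)$, and let $K$ be the least power of two with $K\ge4/(\alpha\theta)$. We may assume $rK\le n$, since otherwise both bounds are at most $1$ for small $c$.

*The robust set.* Draw $a\in\{0,1\}^n$ and $U\in[0,1]$ uniformly, and let $A=\{y:U\le e^{-\beta|y+a|}\}$. This is a ball with a random center and a random radius, and $p_A=((1+e^{-\beta})/2)^n$. On $B_R$ the quantity $|y+a|$ is within $R$ of $|a|$. So $1_A$ is non-constant there with probability at most
$$(e^{\beta R}-e^{-\beta R})p_A\le3\beta Rp_A=\alpha p_A/4.$$
Bounding a minimum by a geometric mean, we get for every $y$
$$\Pr[y\in A\mid0\in A]\le\frac{E\big[e^{-\beta(|a|+|y+a|)/2}\big]}{p_A}=\cosh(\beta/2)^{-|y|}\le e^{-\beta^2|y|/10}. \tag{4}$$

*The trap.* Choose $r$ disjoint blocks of $K$ coordinates uniformly at random. Index the coordinates of each block by the vectors of $\mathbb F_2^{\log_2K}$, and give the block an independent uniform key in that space. A block *matches* $y$ if the indices of its coordinates on which $y$ equals $1$ sum to the key. Let $T$ be the set of points with more than $\theta r$ matching blocks. By Markov's inequality, $\Pr[0\in T]\le1/(K\theta)\le\alpha/4$.

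The attack $w(x)$ flips, in each block, the coordinate whose index is the difference between the current sum and the key. Then $w(x)\in B_r$, and all blocks match $x+w(x)$. The pair $(T,w)$ is stationary because the keys are uniform.

*The offsets.* Fix a threshold $V>0$. If $w(0)+v\notin T$, then the support of $v$ meets at least $(1-\theta)r$ blocks. Any $j$ given blocks are all met with probability at most $(K|v|/n)^j$, and there are $2^r\le4^{(1-\theta)r}$ sets of blocks. So for $|v|\le V$,
$$\Pr[w(0)+v\notin T]\le(4KV/n)^{(1-\theta)r}.$$
For $|v|>V$ we have $|w(0)+v|\ge V-r$. Since $w$ is independent of $A$ and $\beta^2r\le1$, (4) gives
$$\Pr[w(0)+v\in A\mid0\in A]\le2e^{-\beta^2V/10}.$$
Lemmas 6 and 2 now yield
$$q\ge\frac\gamma6\min\Big\{\Big(\frac n{4KV}\Big)^{(1-\theta)r},\ e^{\beta^2V/10}\Big\}.$$
The first bound follows from $V=n/(8K)$. For the second take $V=10r\ln n/\beta^2$. The second term of the minimum is then $n^r$, which is larger than the first. ■

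### 4.3. Upper bound

A classifier that is robust to many flips is determined, for our purposes, by few Fourier coefficients. To exploit this we need a little slack in the radius. The next lemma, proved in Appendix A, shows that the slack costs almost nothing.

**Lemma 8** *For every target $f$ and all integers $1\le r\le r'$, we have $\mathrm{opt}_{r'}(f)\le\mathrm{opt}_r(f)+(r'-r)/r'$.*

**Theorem 9** *For $B_r$ there is an $\epsilon$-optimal learner with $m^{O(1/\epsilon^2)}$ queries, and one with $O(\epsilon^{-2})\,n^{O(n/(\epsilon^4r^2))}$ queries.*

**Proof** The first learner follows from known results, as explained in Appendix A. The second uses the low-degree method of Linial et al. (1993). We make it $5\epsilon$-optimal, which suffices after rescaling $\epsilon$.

Let $t=\lfloor\epsilon r\rfloor$. For a classifier $g$ and a label $y$, let $\phi_{g,y}(x)$ be the following function of the distance from $x$ to $g^{-1}(1-y)$. It is $1$ up to distance $r$, it is $0$ from distance $r+t+1$ on, and it is linear in between. With $\psi_g=\phi_{g,1}-\phi_{g,0}$, define
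$$\Psi(g)=E_x[\phi_{g,f(x)}(x)]=E[\phi_{g,0}]+E[f\psi_g].$$
Then $\mathcal L_r(g,f)\le\Psi(g)\le\mathcal L_{r+t}(g,f)$.

The function $\psi_g$ takes values in $[-1,1]$, and one flip changes it by at most $2/(\epsilon r)$. Its Fourier coefficients therefore satisfy
$$\sum_{J\subseteq[n]}|J|\,\hat\psi_g(J)^2=\frac14\sum_{i=1}^nE\big[(\psi_g(x)-\psi_g(x+e_i))^2\big]\le\frac n{\epsilon^2r^2}.$$
So its Fourier weight above degree $\Delta=n/(\epsilon^4r^2)$ is at most $\epsilon^2$.

The learner queries $q=\lceil(n+1)^\Delta/\epsilon^2\rceil$ uniform points. It computes the empirical coefficients $\tilde f(J)$ for $|J|\le\Delta$, each of which is unbiased and has variance at most $1/q$. It then predicts with a classifier $g$ that minimizes
$$\tilde\Psi(g)=E[\phi_{g,0}]+\sum_{|J|\le\Delta}\tilde f(J)\hat\psi_g(J).$$
By Cauchy–Schwarz, simultaneously for all $g$,
$$|\tilde\Psi(g)-\Psi(g)|\le\epsilon+\Big(\sum_{|J|\le\Delta}(\tilde f(J)-\hat f(J))^2\Big)^{1/2},$$
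and the right side has expectation at most $2\epsilon$. The expected loss of the chosen classifier is thus at most $\mathrm{opt}_{r+t}(f)+4\epsilon$, which is at most $\mathrm{opt}_r(f)+5\epsilon$ by Lemma 8. Since the loss is convex, the same bound holds for $h_f$. ■

Theorem 7 with $R=r$ and Theorem 9 together determine the query complexity.

**Corollary 10** *Fix $0<\epsilon<1/2$. Let $Q$ be the least number of queries of an $\epsilon$-optimal learner against $r$ flips, and let $\mu=\min\{r,n/r^2\}$. There is $c=c(\epsilon)>0$ such that*
$$c\,e^{c\mu}\le Q\le c^{-1}n^{\mu/c}.$$
*Moreover, $Q=n^{\Theta(r)}$ if $r\le n^{1/3-\Omega(1)}$, and $Q\ge m^{1-o(1)}$ if $r=n^{o(1)}$.*

These bounds also show that some loss of budget is necessary in Theorem 5. For fixed $k$, there is a weak learner for $(B_k,B_k)$ with $n^{O(k)}$ queries. Yet for any fixed $\gamma,\eta$ and large $n$, no one-query learner is weak for $(B_1,B_k)$. So the first term in Theorem 5 cannot be reduced by more than a factor of order $\ln n$.

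## 5. Inference with corruptions of bounded norm

Now let $G=\mathbb R^n$, and let $B_r$ be the ball of radius $r$ in a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We use two measures of how far the norm is from the Euclidean norm $\|\cdot\|_2$.

The first is the Banach–Mazur distance $d$. It is the least number such that $\|x\|\le\|x\|_2\le d\|x\|$ for all $x$, after a suitable linear change of coordinates. The second is the least $\kappa$ such that, for all finite sequences of dual vectors $\xi_j$ and independent uniform signs $\sigma_j$,
$$\kappa^{-2}\sum_j\|\xi_j\|_*^2\ \le\ E\Big\|\sum_j\sigma_j\xi_j\Big\|_*^2\ \le\ \kappa^2\sum_j\|\xi_j\|_*^2. \tag{5}$$
Thus $\kappa$ is the larger of the type 2 and cotype 2 constants of the dual norm. By the theorem of Kwapień (1972), $d$ is at most the product of these two constants, so $d\le\kappa^2$.

We first record what Gaussian smoothing achieves. The learner is denoised smoothing (Salman et al., 2020), with a posterior sample as the denoiser.

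**Theorem 11** *Let $D$ have a log-concave density. For every $R>0$ there is a one-query learner such that, for all $f$ and $r$,*
$$\mathcal L_r(h_f,f)\le4\,\mathrm{opt}_R(f)+d\,r/R.$$

**Proof** Work in coordinates that attain $d$. On input $z$, the learner draws $y\sim N(z,R^2I)$, then draws $x'$ with density proportional to $D(x')\exp(-\|y-x'\|_2^2/2R^2)$, and outputs $f(x')$. A corruption in $B_r$ changes the distribution of $y$ by at most $dr/R$ in total variation. It remains to bound $\Pr[f(x')\ne f(x)]$ when $z=x\sim D$.

Let $g$ be any classifier, and let $L=\mathcal L_R(g,f)$. Let $A_i$ be the set of $x$ such that $f(x)=i$ and $g=i$ on $x+B_R$. Then $D(A_0\cup A_1)=1-L$, and the Euclidean distance between $A_0$ and $A_1$ is at least $2R$. The Lipschitz function $\phi=\min\{1,\mathrm{dist}_2(\cdot,A_0)/2R\}$ agrees with $f$ on $A_0\cup A_1$, and its gradient vanishes almost everywhere on that set. Hence $E\|\nabla\phi(x)\|_2\le L/2R$.

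Given $y$, the points $x$ and $x'$ are independent samples from a density that is a log-concave function times a Gaussian of variance $R^2$. Such a density satisfies
$$E|\phi-\mathrm{median}(\phi)|\le\sqrt{\pi/2}\,R\,E\|\nabla\phi\|_2,$$
by the isoperimetric inequality of Bakry and Ledoux (1996). Averaging over $y$ gives $E|\phi(x)-\phi(x')|\le2L$. Both $x$ and $x'$ have distribution $D$, so $\Pr[f(x')\ne f(x)]\le4L$. ■

For the lower bound, amplification leaves only a modest task, which is to defeat each offset with constant probability. This is done in Appendix B.

**Lemma 12** *Let $c_0=10^{-8}$. If $0<\alpha\le c_0$ and $r\le R\le c_0\alpha^2\kappa r$, then there is an $(\alpha,1-c_0)$-hiding scheme for $(B_r,B_R)$.*

**Theorem 13** *Let $0<r\le R$, and let $D$ be flat for $B_r$. If there is a $q$-query weak learner for $(B_r,B_R)$, then*
$$\frac Rr\ge\frac{c\,\kappa}{\ln^3(2q)},$$
*where $c>0$ depends only on $\gamma$ and $\eta$.*

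**Proof** Let $k=\lceil\ln(5q/\gamma)/c_0\rceil$ and $\alpha=\eta\gamma^3/(32k)\le c_0$. Since $kB_{r/k}=B_r\subseteq B_R$, Corollary 4 excludes an $(\alpha,1-c_0)$-hiding scheme for $(B_{r/k},B_R)$. By Lemma 12 we must have $R>c_0\alpha^2\kappa r/k$, which is the stated bound. ■

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Appendix C shows that $\kappa\ge d/(1+\log_2n)^{3/2}$ for such norms, and that $\kappa=d=n^{|1/2-1/p|}$ for $\ell_p$. Combining these facts with Theorems 11 and 13 gives the following.

**Corollary 14** *Let $D$ be the standard Gaussian, let $\gamma=1/4$ and $\eta=1/32$, and let $B_r$ lie in the Euclidean ball of radius $1/4$. If $R/r\ge8d$, there is a one-query weak learner for $(B_r,B_R)$. Conversely, a weak learner with $\mathrm{poly}(n)$ queries requires:*

1. *$R/r=\Omega(n^{|1/2-1/p|}/\log^3n)$ for the $\ell_p$ norm, $1\le p\le\infty$;*
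2. *$R/r=\Omega(d/\log^{4.5}n)$ for every symmetric norm;*
3. *$R/r=\Omega(\sqrt d/\log^3n)$ for every norm.*

Taking $R=r$ in Theorem 13 also shows that near optimal inference in this setting needs $\exp(n^{\Omega(1)})$ queries for every fixed $p\ne2$.

## Appendix A. Proofs from Section 4

The proof of Lemma 8 uses concavity of entropy along an interpolation between two distributions. For related inequalities on the cube, see Ollivier and Villani (2012) and Samson (2022). The version we need has a short direct proof.

**Proof** [of Lemma 8] Assume $r'>r$. Remove a minimum vertex cover from the interference graph for radius $r$, and let $A_0$ and $A_1$ be the remaining inputs with labels $0$ and $1$. These sets are at distance at least $2r+1$. Let $M$ be a maximum matching between them that uses only pairs at distance at most $\ell=2r'$. By König's theorem, $|M|$ further vertices complete the cover to one for radius $r'$. So it suffices to show that $|M|\le2^n(r'-r)/r'$, and we may assume that $M$ is nonempty.

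Consider random walks $X_t=X_0+I_1+\dots+I_t$, for $0\le t\le\ell$, with steps $I_t\in\{0,e_1,\dots,e_n\}$. We require $X_0$ to be uniform on the matched points of $A_0$, and $X_\ell$ to be uniform on the matched points of $A_1$. The matching gives one such distribution of $(X_0,I_1,\dots,I_\ell)$. The set of these distributions is compact and convex, so it has a unique member of maximum entropy, which we now use.

Uniqueness has two consequences. First, the distribution is invariant under permutations of the steps, because these preserve both endpoints. Second, the past and the future are independent given $X_t$, because making them so preserves the constraints and does not decrease the entropy.

The pairs $(X_{t-1},I_t)$ and $(X_t,I_t)$ determine each other. Using this and the conditional independence,
$$\begin{aligned}H(X_t)-H(X_{t-1})&=H(I_t\mid X_{t-1})-H(I_t\mid X_t)\\&=H(I_t\mid X_0,I_1,\dots,I_{t-1})-H(I_t\mid X_\ell,I_{t+1},\dots,I_\ell).\end{aligned}$$
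By permutation invariance, and since conditioning does not increase entropy, the first entropy on the last line is nonincreasing in $t$ and the second is nondecreasing. So $H(X_t)$ is concave in $t$. It equals $\log|M|$ at both ends, and hence every $X_t$ takes at least $|M|$ values.

Each value of $X_t$ is within distance $t$ of $A_0$ and within distance $\ell-t$ of $A_1$. Its distance from $A_0$ therefore lies in $(t-2(r'-r),\,t]$. As $t$ ranges over the multiples of $2(r'-r)$ in $[0,\ell]$, the supports of the $X_t$ are thus disjoint. There are at least $r'/(r'-r)$ such multiples, which gives $|M|\,r'/(r'-r)\le2^n$. ■

**Proof** [of the first bound in Theorem 9] Let $\ell=\lceil1/\epsilon\rceil$. The interference graph has degree at most $m^2$. Suppose that we have query access to a matching in it with no augmenting path of length at most $2\ell+1$. By Feige et al. (2015, Theorems 10–12), inspecting a neighborhood of radius $O(\ell)$ then gives predictions with expected loss at most $(1+1/\ell)\,\mathrm{opt}_r(f)\le\mathrm{opt}_r(f)+\epsilon/2$.

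Such a matching results from $\ell+1$ phases, where phase $i$ augments along a maximal family of disjoint augmenting paths of length $2i-1$ (Hopcroft and Karp, 1973). This family is a maximal independent set in a graph with $N=2^{O(n\ell)}$ vertices and degree $\Delta=m^{O(\ell)}$. The local algorithm of Ghaffari (2022) gives access to a maximal independent set with $\mathrm{poly}(\Delta)\log N$ probes per answer and failure probability $1/\mathrm{poly}(N)$. By padding with isolated vertices, we make the total failure probability over all phases at most $\epsilon/2$. Since $m>n$, each phase multiplies the number of queries by $m^{O(\ell)}$, for a total of $m^{O(\ell^2)}$. ■

## Appendix B. Hiding schemes for norms (proof of Lemma 12)

**Proof** [of Lemma 12] Let $c_1=2000^{-2}$, and note that the hypothesis implies $\kappa\ge1/(c_0\alpha^2)$. We will construct a random dual vector $\zeta$ and an independent stationary pair $(T,w)$, with $w$ taking values in $B_r$, such that:

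(a) $E\|\zeta\|_*\le\alpha/(16R)$;

(b) $\Pr[0\in T]\le\alpha/4$;

(c) for every $v$, either $\Pr[w(0)+v\in T]\ge1/2$ or $E\min\{1,|\langle\zeta,v\rangle|\}\ge c_1$.

To see that this suffices, draw $Z$ and $U$ independently and uniformly from $[0,1]$, and let
$$A=\{y:\ (Z\langle\zeta,y\rangle+U)\bmod1\in[0,1/2)\}.$$
This is a stationary union of parallel slabs with $p_A=1/2$. By (a), $1_A$ is non-constant on any given translate of $B_R$ with probability at most $4R\,E[Z\|\zeta\|_*]\le\alpha/8$.

For every real $t$ we have $E[\mathrm{dist}(Zt,\mathbb Z)]\ge\frac18\min\{1,|t|\}$. Hence
$$\Pr[v\notin A\mid0\in A]=2E[\mathrm{dist}(Z\langle\zeta,v\rangle,\mathbb Z)]\ge\tfrac14E\min\{1,|\langle\zeta,v\rangle|\}.$$
Since $w(0)\in B_R$, replacing $v$ by $w(0)+v$ changes the left side by at most $\alpha/4$. So Lemma 6 applies with $\delta=1-c_1/4+\alpha/4$, and $\delta/(1-\alpha/4)\le1-c_0$.

It remains to construct $\zeta$, $T$ and $w$. By the minimality of $\kappa$ in (5), there are dual unit vectors $u_j$ and weights $a_j>0$ with $\sum_ja_j^2=1$ such that
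$$W=\Big(E\Big\|\sum_j\sigma_ja_ju_j\Big\|_*^2\Big)^{1/2}$$
is either at most $2/\kappa$ or at least $\kappa/2$. In both cases, $J$ denotes a random index with $\Pr[J=j]=a_j^2$.

*Case 1: $W\le2/\kappa$.* The typical example is the $\ell_1$ adversary. Let $s=\alpha r/16$ and $\zeta=\frac1s\sum_j\sigma_ja_ju_j$. Then $E\|\zeta\|_*\le32/(\alpha\kappa r)\le32c_0\alpha/R$, which gives (a).

With an independent uniform $\omega\in[0,1]$, let
$$T=\{y:\ \mathrm{dist}(\langle u_J,y\rangle/r+\omega,\ \mathbb Z)\le\alpha/8\}.$$
This gives (b). The attack moves along a unit vector on which $u_J$ equals $1$, until $\langle u_J,\cdot\rangle/r+\omega$ reaches the nearest integer. The move has norm at most $r/2$.

For (c), let $\Lambda^2=\sum_ja_j^2\langle u_j,v\rangle^2$. If $\Lambda\le s$, then $|\langle u_J,v\rangle|\le2s$ with probability at least $3/4$, and in that event $w(0)+v\in T$. If $\Lambda>s$, then $\langle\zeta,v\rangle$ is a weighted sum of random signs with variance greater than $1$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, $|\langle\zeta,v\rangle|\ge1/2$ with probability at least $3/16$, so the second alternative of (c) holds.

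*Case 2: $W\ge\kappa/2$.* The typical example is the $\ell_\infty$ adversary. Let $s=\alpha\kappa r$ and $\zeta=u_J/s$. Then $\|\zeta\|_*\le c_0\alpha/R$, which gives (a). Note also that $r/s\le c_0\alpha\le1/2000$.

With independent uniform phases $\omega_j\in[0,2\pi]$, let
$$\Phi(y)=\sum_ja_j\sin(\langle u_j,y\rangle/s+\omega_j),\qquad T=\Big\{y:\Phi(y)\ge\frac1{30\alpha}\Big\}.$$
For every fixed $y$ we have $E[\Phi(y)^2]=1/2$, so
$$\Pr\Big[|\Phi(y)|\ge\frac1{30\alpha}\Big]\le450\alpha^2\le\frac\alpha4. \tag{6}$$
This gives (b). The attack $w(x)$ maximizes $\langle\nabla\Phi(x),b\rangle$ over $b\in B_r$, with ties broken by a fixed measurable rule that depends only on the gradient.

For (c), let $\beta_j=\langle u_j,v\rangle/s$ and $\Lambda^2=\sum_ja_j^2\min\{1,\beta_j^2\}$. If $\Lambda>1/2000$, then $E\min\{1,|\langle\zeta,v\rangle|\}\ge\Lambda^2>c_1$ and we are done. Assume that $\Lambda\le1/2000$. For $b\in B_r$ write
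$$\Phi(v+b)=\Phi(v)+\langle\nabla\Phi(0),b\rangle+\sum_ja_j\psi_j(\langle u_j,b\rangle/s), \tag{7}$$
where $\psi_j(t)=\sin(\omega_j+\beta_j+t)-\sin(\omega_j+\beta_j)-t\cos\omega_j$. We bound the three terms at $b=w(0)$.

By (6), the first term is at least $-1/(30\alpha)$ with probability at least $0.9$.

The second term equals $(r/s)Y$, where $Y=\|\sum_ja_j\cos(\omega_j)u_j\|_*$. By the Efron–Stein inequality, both $Y$ and $\|\sum_j\sigma_ja_ju_j\|_*$ have variance at most $1$. So the latter has mean at least $\sqrt{\kappa^2/4-1}\ge\kappa/3$. Conditioning on the signs of the cosines and using Jensen's inequality gives $E[Y]\ge(2/\pi)\kappa/3\ge\kappa/5$. By Chebyshev's inequality, $Y\ge\kappa/10$ with probability at least $0.9$. The second term is then at least $1/(10\alpha)$.

For the third term, note that $\psi_j(0)=0$, and that on $|t|\le r/s$ the function $\psi_j$ has Lipschitz constant at most $L_j=2\min\{1,|\beta_j|\}+r/s$. Adding $\pi$ to $\omega_j$ negates $\psi_j$, so we may insert independent random signs without changing the distribution. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that for such functions, and any bounded set of vectors $t$,
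$$E_\sigma\sup_t\Big|\sum_j\sigma_ja_j\psi_j(t_j)\Big|\le2E_\sigma\sup_t\Big|\sum_j\sigma_ja_jL_jt_j\Big|.$$
Together with the upper bound in (5), this gives
$$E\sup_{b\in B_r}\Big|\sum_ja_j\psi_j(\langle u_j,b\rangle/s)\Big|\le\frac{2r\kappa}s\Big(\sum_ja_j^2L_j^2\Big)^{1/2}\le\frac2\alpha\Big(2\Lambda+\frac rs\Big)\le\frac1{300\alpha}.$$
By Markov's inequality, the third term is at least $-1/(30\alpha)$ with probability at least $0.9$.

With probability at least $0.7$ all three bounds hold. Then (7) gives $\Phi(v+w(0))\ge1/(30\alpha)$, that is, $w(0)+v\in T$. This proves (c). ■

## Appendix C. Symmetric norms

**Proposition 15** *For the $\ell_p$ norm, $\kappa=d=n^{|1/2-1/p|}$. For every symmetric norm, $d\le(1+\log_2n)^{3/2}\kappa$.*

**Proof** A norm and its dual have the same value of $d$, and (5) holds with constant $1$ for a Euclidean norm. Hence $\kappa\le d$ for every norm. For $\ell_p$, taking $\xi_j=e_j$ in (5) gives $\kappa\ge n^{|1/2-1/p|}$, and Hölder's inequality gives $d\le n^{|1/2-1/p|}$.

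Now let the norm be symmetric, so that its dual is symmetric too. Let $t$ range over the powers of two up to $n$, of which there are at most $L=1+\log_2n$. Put $\varphi(t)=\|e_1+\dots+e_t\|_*/\sqrt t$. For $t'<t$, apply (5) to the indicator vectors of $t/t'$ disjoint blocks of size $t'$. This shows that $\varphi(t)/\varphi(t')\in[1/\kappa,\kappa]$, and so $\max\varphi\le\kappa\min\varphi$.

Let $\xi$ have entries $\xi_1\ge\dots\ge\xi_n\ge0$, and let $M=\max_t\sqrt t\,\xi_t$. The first $t$ entries are at least $\xi_t$, and those in positions $t,\dots,2t-1$ are at most $\xi_t$. Therefore
$$M\le\|\xi\|_2\le\sqrt L\,M,\qquad M\min\varphi\le\|\xi\|_*\le LM\max\varphi.$$
The ratio $\|\xi\|_*/\|\xi\|_2$ thus varies by a factor of at most $L^{3/2}\kappa$ over all $\xi\ne0$, which bounds $d$. ■
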